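# One Neighbor per Facet Suffices for Strictly Convex Multi-Parametric Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geometric solvers for multi-parametric quadratic programs (mp-QP) build the explicit solution by stepping over each facet of each critical region into one neighboring region. This strategy has been considered unreliable since 2006, because a facet may border several regions. We prove that, in exact arithmetic, it finds every full-dimensional critical region of every strictly convex mp-QP. No non-degeneracy assumption is needed, and the neighbors may be chosen arbitrarily. For convex problems with ties broken by least norm, we determine exactly which Hessians and parameter couplings in the cost give this guarantee for all remaining data. They include every cost that is jointly convex in the decision variables and the parameters. As a consequence, the active-set algorithm of Tøndel, Johansen and Bemporad is correct for strictly convex problems with generic constraint bounds, and a variant solving one QP per facet is correct without genericity.

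*Key words:* Parametric programming; Predictive control; Piecewise linear controllers; Degeneracy; Facet-to-facet property

## 1 Introduction

Explicit Model Predictive Control (MPC) replaces on-line optimization by a table of affine feedback laws, each valid on a polyhedral critical region of the state space (Bemporad *et al.*, 2002). The table is computed off-line by solving an mp-QP. It has to be complete, since a missing region is a set of feasible states at which the controller is undefined. The original algorithm ensured completeness by cutting up the unexplored part of the space, at considerable cost. Tøndel *et al.* (2003) removed the cuts. For each facet of a known region, their algorithm infers the active set on the other side, and it stops when no new active set appears. Baotić (2002) follows the same strategy, but solves a QP slightly beyond the facet. We refer to this strategy as *facet stepping*.

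Facet stepping is clearly complete if neighboring regions always share a whole facet. Conjectures on the procedure and on the geometry behind it were formulated in (Spjøtvold *et al.*, 2004). An example in (Spjøtvold *et al.*, 2006) then showed that this *facet-to-facet property* can fail even when the solution is unique, and the authors concluded that algorithms relying on it cannot guarantee a full exploration. Later methods obtain a guarantee by doing more work. They reintroduce cuts (Spjøtvold *et al.*, 2006), find all neighbors along each facet (Jones and Morari, 2006; Columbano *et al.*, 2008; Patrinos and Sarimveis, 2010), or search through combinations of constraints (Gupta *et al.*, 2011; Oberdieck *et al.*, 2017; Ahmadi-Moshkenani *et al.*, 2018; Arnström and Axehill, 2024). The last of these papers still names the failure of the facet-to-facet property as a main obstacle for geometric methods. The connectivity results used in this literature concern graphs that contain all geometric, or all combinatorial, neighbors of a region. They do not apply when only one neighbor per facet is retained.

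This paper shows that one neighbor per facet is enough for every strictly convex mp-QP. The reason is that the regions behind a facet are separated from each other by facets on which fewer constraints are active, so that an induction on the number of active constraints reaches all of them. We then treat positive semidefinite Hessians, using the least-norm solution, and obtain a necessary and sufficient condition on the cost for the guarantee to hold with all remaining data. Outside this condition facet stepping can lose regions, already for a linear program with two variables. Finally, we apply the result to the algorithm of (Tøndel *et al.*, 2003) and to a variant that tolerates arbitrary degeneracy. All statements refer to exact arithmetic.

## 2 From Linear MPC to a Convex mp-QP

We consider the problem

$$\min_z\ \tfrac12 z^THz+(Fx+c)^Tz \tag{1}$$

$$\text{s.t.}\quad Gz\le W+Sx, \tag{2}$$

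with $z\in\mathbb R^{n_z}$, parameter $x\in\mathbb R^n$, $q$ inequalities, and $H=H^T\succeq0$. Superscripts select rows. Restrictions on $x$ alone are included in (2) as rows with $G^i=0$.

Linear MPC takes this form once the predicted states are eliminated. A quadratic cost with a positive definite input weight gives $H\succ0$. Linear penalties on soft constraints, and costs based on the 1-norm or the $\infty$-norm, give a singular $H$. In these cases the cost, including the terms in $x$ alone that are omitted from (1), is still jointly convex in $(z,x)$. This implies

$$\operatorname{range}F\subseteq\operatorname{range}H. \tag{3}$$

Let $X$ be the set of parameters for which a minimizer exists. A point $x$ belongs to $X$ if and only if (2) is feasible and $(Fx+c)^Td\ge0$ whenever $Hd=0$ and $Gd\le0$ (Eaves, 1971). Thus $X$ is a polyhedron. We assume throughout that it is full-dimensional; otherwise $x$ can be restricted to its affine hull.

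For $x\in X$, let $z^*(x)$ be the minimizer of least Euclidean norm, as in (Spjøtvold *et al.*, 2007). The optimal active set is

$$\mathcal A^*(x)=\{i\mid G^iz^*(x)=W^i+S^ix\}.$$

A **critical region** is the closure of a full-dimensional set of the form $\{x\in X\mid\mathcal A^*(x)=\mathcal A\}$.

## 3 Background on the Partition

The facts about mp-QP in this section are essentially known (Robinson, 1981; Bemporad *et al.*, 2002; Spjøtvold *et al.*, 2007). We derive them in the form needed later, starting from three standard properties.

**(P1)** A feasible $z$ with active set $\mathcal A$ and gradient $g=Hz+Fx+c$ is a minimizer if and only if $g^Td\ge0$ whenever $G^{\mathcal A}d\le0$. In that case a feasible point $z+d$ is also a minimizer if and only if $Hd=0$ and $(Fx+c)^Td=0$.

**(P2)** The pairs $(x,z)$ such that $z$ is a minimizer at $x$ form a finite union of polyhedra, one for each complementarity pattern of the Karush-Kuhn-Tucker conditions. In particular, they form a closed set.

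**(P3)** A single-valued map whose graph is a finite union of polyhedra is continuous on its domain, since it is affine on each of finitely many closed sets that cover the domain.

**Definition 1** *A **tiling** of $X$ is a finite family of full-dimensional polyhedra, called tiles, with disjoint interiors and union $X$. A facet $\mathcal F$ of a tile is **inner** if it is not contained in the boundary of $X$.*

The relative interior $\operatorname{ri}\mathcal F$ of an inner facet lies in the interior of $X$.

**Definition 2** *A map $s:X\to\mathbb R^m$ with $s\ge0$ is a **slack map** if it is affine on the segment $[x_1,x_2]$ whenever $s(x_1)$ and $s(x_2)$ have the same zero components. Its **cell** $C_{\mathcal A}$ is the set of points at which exactly the components in $\mathcal A$ vanish.*

The cells are convex, and $s$ is affine on each of them. The closures of the full-dimensional cells cover $X$ and have disjoint interiors. Each closure $R$ is also a polyhedron. To see this, separate $R$ from each of the others by a hyperplane, and intersect $X$ with the resulting half-spaces. This gives a polyhedron that contains $R$ and whose interior meets no other closure, so it equals $R$. Every slack map therefore defines a tiling.

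**Lemma 1** *The map $s(x)=W+Sx-Gz^*(x)$ is a slack map, and its tiles are the critical regions. If (3) holds, then $s$ is continuous.*

**Proof:** Let $\mathcal A^*(x_1)=\mathcal A^*(x_2)=\mathcal A$. Put $z_k=z^*(x_k)$, and let $g_k$ be the corresponding gradients. Let $x$, $z$ and $g$ be the convex combinations of these quantities with the same positive weights. Then $z$ is feasible at $x$, with active set $\mathcal A$ and gradient $g$. By (P1) it is a minimizer.

Let $z+d$ be another minimizer. Then $G^{\mathcal A}d\le0$, $Hd=0$ and $g^Td=0$. Both numbers $g_k^Td$ are non-negative, so both vanish. Hence $z_k+\theta d$ is a minimizer at $x_k$ for small $\theta>0$, and the least-norm property gives $z_k^Td\ge0$. It follows that $z^Td\ge0$, so $\|z+d\|\ge\|z\|$. Thus $z=z^*(x)$, which proves the first claim.

Under (3), $Hd=0$ implies $F^Td=0$. By (P1), the vector $\varphi(x)=(Hz,c^Tz)$ is then the same for all minimizers $z$ at $x$, and the minimizers are exactly the feasible points with this value. The map $\varphi$ is continuous by (P2) and (P3). The same two properties, applied to the minimization of $\|z\|^2$, show that the least-norm point of $\{z\mid Gz\le b,\ (Hz,c^Tz)=v\}$ is continuous in $(b,v)$ where it exists. Substituting $b=W+Sx$ and $v=\varphi(x)$ shows that $z^*$ is continuous. □

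## 4 Characterization of Complete Lists of Regions

**Definition 3** *A list $L$ of tiles is **closed** if every inner facet of every tile in $L$ has a relative interior point that belongs to another tile in $L$. A tiling has the **one-step property** if its only non-empty closed list is the list of all tiles.*

A run of facet stepping selects, for each inner facet of each tile found, one other tile that meets the relative interior of the facet. The output of every run is a closed list. Conversely, every non-empty closed list confines some run. The one-step property therefore says exactly that facet stepping is complete for every initial tile and every selection of neighbors.

Let $\mathcal F$ be an inner facet of a tile $R$. Its *outer side* is the open half-space bounded by $\operatorname{aff}\mathcal F$ that is disjoint from $R$. For $x\in\operatorname{ri}\mathcal F$, an *outer half-ball* at $x$ is the intersection of the outer side with an open ball centered at $x$. Let $\mathcal N(x)$ be the set of tiles other than $R$ that contain $x$.

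A sufficiently small ball around $x$ lies in $X$, meets only tiles containing $x$, and has its inner half in $R$. Hence $\mathcal N(x)$ is non-empty and consists exactly of the tiles that meet a small outer half-ball at $x$. We call $\mathcal F$ **simple** if only one tile other than $R$ meets $\operatorname{ri}\mathcal F$.

Given a list $L$, a **frontier point** is a point that lies in the relative interior of an inner facet of a listed tile, and also in an unlisted tile.

**Lemma 2** *If an open convex set $\Omega\subseteq X$ meets both a listed and an unlisted tile, then it contains a frontier point.*

**Proof:** Choose $y_0\in\Omega$ in the interior of a listed tile and $y_1\in\Omega$ in the interior of an unlisted tile. If $[y_0,y_1]$ meets a face $E$ of dimension at most $n-2$ of some tile, then $y_1$ lies in the proper affine subspace $\operatorname{aff}(E\cup\{y_0\})$. We can therefore choose $y_1$ so that the segment avoids all such faces.

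Let $y$ be the last point of the segment that belongs to a listed tile. Then $y\ne y_1$, and $y$ lies in the relative interior of a facet of that tile. The facet is inner because $y\in\Omega$. The points after $y$ lie in unlisted tiles, and tiles are closed sets, so $y$ also lies in an unlisted tile. □

The next lemma contains the induction.

**Lemma 3** *A tiling has the one-step property if there is a function $\rho:X\to\{0,1,2,\dots\}$ such that, for every inner facet $\mathcal F$ of every tile:*

*(i) $\rho$ is constant on $\operatorname{ri}\mathcal F$;*

*(ii) either $\mathcal F$ is simple, or every $x\in\operatorname{ri}\mathcal F$ has an outer half-ball on which $\rho<\rho(x)$.*

**Proof:** Suppose that $L$ is non-empty and closed, but omits a tile. By Lemma 2, applied to the interior of $X$, frontier points exist. Choose a frontier point $y$ with $\rho(y)$ minimal. Let $\mathcal F$ be an inner facet of a listed tile with $y\in\operatorname{ri}\mathcal F$.

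The set $\operatorname{ri}\mathcal F$ meets an unlisted tile at $y$. Since $L$ is closed, it also meets a second listed tile. Thus $\mathcal F$ is not simple. By (i) and (ii), every $x\in\operatorname{ri}\mathcal F$ has a small outer half-ball on which $\rho<\rho(y)$. This half-ball contains no frontier point. By Lemma 2, the tiles in $\mathcal N(x)$ are either all listed or all unlisted.

Consequently $\operatorname{ri}\mathcal F$ is the disjoint union of the sets

$$\{x\mid\mathcal N(x)\subseteq L\}\qquad\text{and}\qquad\{x\mid\mathcal N(x)\cap L=\emptyset\},$$

both of which are non-empty. Both are relatively open, because $\mathcal N(x')\subseteq\mathcal N(x)$ for $x'$ near $x$. This contradicts the connectedness of $\operatorname{ri}\mathcal F$. □

If any two tiles intersect in a common face, then all inner facets are simple and $\rho=0$ will do. This is the classical justification of facet stepping. In the general case we use the convexity of the cells.

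**Lemma 4** *Consider the tiling of a slack map, and an inner facet $\mathcal F$ with $\operatorname{ri}\mathcal F\subseteq C_{\mathcal A}$. If $C_{\mathcal A}$ contains a point $y$ on the outer side of $\mathcal F$, then $\mathcal F$ is simple.*

**Proof:** The closure of $C_{\mathcal A}$ contains the pyramid $\operatorname{conv}(\mathcal F\cup\{y\})$, so it is a tile. The pyramid contains an outer half-ball at every $x\in\operatorname{ri}\mathcal F$. Hence this tile is the only member of $\mathcal N(x)$ for every such $x$. □

**Theorem 1** *The tiling of a continuous slack map has the one-step property.*

**Proof:** Let $\rho(x)$ be the number of zero components of $s(x)$, and let $\mathcal F$ be an inner facet of a tile $R$. By continuity, $s$ is affine on all of $R$. A non-negative affine function that vanishes at one point of $\operatorname{ri}\mathcal F$ vanishes on $\mathcal F$. Hence $\operatorname{ri}\mathcal F$ lies in a single cell $C_{\mathcal A}$, which gives condition (i) of Lemma 3.

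Suppose that $\mathcal F$ is not simple, and let $x\in\operatorname{ri}\mathcal F$. By continuity, the zero components of $s(y)$ form a subset of $\mathcal A$ for all $y$ near $x$. By Lemma 4, this subset is proper when $y$ is on the outer side. This gives condition (ii). □

Combining Theorem 1 with Lemma 1 gives the main result.

**Theorem 2** *If $H\succ0$, or more generally if (3) holds, then the critical regions of (1)–(2) have the one-step property. Facet stepping finds all of them, from any initial region and with any selection of neighbors.*

The theorem allows linearly dependent active constraints, weakly active constraints and coincident hyperplanes. It also gives a test for a table of critical regions produced by any method: one witness point on each inner facet proves that the table has no holes.

**Example 1.** For $|x_1|,|x_2|\le1$, consider

$$\min_z\ \tfrac12(z_1^2+z_2^2)+(2+x_2)z_1+(2-x_2)z_2$$

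subject to $z_1\ge0$ (#1), $z_2\ge0$ (#2) and $z_1+z_2\ge x_1$ (#3). There are four critical regions.

| Active set | Region | $z^*(x)$ |
|---|---|---|
| $\{1,2\}$ | $x_1\le0$ | $(0,\ 0)$ |
| $\{1,3\}$ | $0\le x_1\le2x_2$ | $(0,\ x_1)$ |
| $\{3\}$ | $-x_1\le2x_2\le x_1$ | $(x_1/2-x_2,\ x_1/2+x_2)$ |
| $\{2,3\}$ | $0\le x_1\le-2x_2$ | $(x_1,\ 0)$ |

The facet $x_1=0$ of the first region borders both $\{1,3\}$ and $\{2,3\}$, so the facet-to-facet property fails. Three constraints are active on this facet. The regions behind it are linked through the facets $x_1=\pm2x_2$, on which only two are active. Whichever of them is selected, the others are found. □

## 5 Singular Hessians

When (3) fails, $z^*$ may be discontinuous, and Theorem 1 does not apply directly. We first show that the one-step property is preserved under nested subdivision.

**Lemma 5** *Suppose that a tiling of $X$ has the one-step property, and that each of its tiles is subdivided by a tiling with the one-step property. Then the resulting fine tiling of $X$ has the one-step property.*

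**Proof:** Let $L$ be a non-empty closed list of fine tiles, and let $T$ be a coarse tile containing one of them. The members of $L$ in $T$ form a closed list for the tiling of $T$. So $L$ contains all fine tiles in $T$.

Every inner facet $\mathcal F$ of $T$ contains a facet $\mathcal F'$ of one of these fine tiles, and $\operatorname{ri}\mathcal F'\subseteq\operatorname{ri}\mathcal F$. Another member of $L$ contains a point of $\operatorname{ri}\mathcal F'$. That member meets the outer side of $\mathcal F$, so it lies in a different coarse tile. The coarse tiles containing members of $L$ therefore form a closed list, which must consist of all coarse tiles. □

**Theorem 3** *The critical regions of (1)–(2) have the one-step property in each of the following cases:*

*(a) no constraint involves both $z$ and $x$, that is, $G^i=0$ or $S^i=0$ for every $i$;*

*(b) $\dim\ker H\le1$.*

**Proof:** (a) For all $x\in X$, the feasible set is one fixed polyhedron $Z=\operatorname{conv}\{v_i\}+\operatorname{cone}\{r_j\}$. By (P1)–(P3), the gradient $g(x)$ is the same at all minimizers and is continuous in $x$. Let $\tilde s(x)\ge0$ have the components

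$$g(x)^Tv_i-\min_kg(x)^Tv_k\qquad\text{and}\qquad g(x)^Tr_j.$$

Its zero components determine, and are determined by, the face $\Phi(x)$ of $Z$ on which $v\mapsto g(x)^Tv$ is minimal.

Suppose that $\Phi(x_1)=\Phi(x_2)=\Phi$. A convex combination of minimizers at $x_1$ and $x_2$ lies in $\Phi$. Its gradient at the combined parameter is the same combination of $g(x_1)$ and $g(x_2)$, so it is a minimizer there. Thus $g$ is affine on $[x_1,x_2]$. So is $\tilde s$, because the minimum over $k$ is attained at a common index. Hence $\tilde s$ is a continuous slack map, and its tiling has the one-step property by Theorem 1.

Each critical region lies in one tile of $\tilde s$. To see this, let $C_{\mathcal A}$ be a full-dimensional cell of the map $s$ of Lemma 1, and fix $x_1\in C_{\mathcal A}$ and $v\in Z$. For $x\in C_{\mathcal A}$ we have $G^{\mathcal A}(z^*(x)-z^*(x_1))=0$, so (P1) gives

$$g(x)^T(v-z^*(x))=g(x)^T(v-z^*(x_1)).$$

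The left side is non-negative, and the right side is affine on $C_{\mathcal A}$. It therefore vanishes at all interior points of $C_{\mathcal A}$ or at none. Hence $\Phi(x)$ is constant on the interior of $C_{\mathcal A}$.

Now let $T$ be a tile of $\tilde s$, with face $\Phi$. On $T$, the function $h(x)=g(x)-Fx-c$ is affine. For $x$ in the interior of $T$, the minimizers are the points $z\in\Phi$ with $Hz=h(x)$. So $z^*(x)$ solves the strictly convex mp-QP

$$\min_z\|z\|^2\quad\text{s.t.}\quad Gz\le W+Sx,\quad z\in\operatorname{aff}\Phi,\quad Hz=h(x),\quad x\in T.$$

The added equalities are always active, and the inequalities defining $T$ are inactive in its interior. The critical regions of this problem are therefore the original critical regions contained in $T$. They have the one-step property by Theorem 2, and Lemma 5 completes the proof.

(b) By Theorem 2, we may assume that $\ker H$ is spanned by a vector $d$ with $F^Td\ne0$. The affine function $\tau(x)=(Fx+c)^Td$ is then non-constant. Call a set of constraints *two-sided* if it contains indices $i,j$ with $G^id>0>G^jd$, and *one-sided* otherwise. By (P1), a minimizer at $x$ is the only one if and only if $\tau(x)\ne0$ or its active set is two-sided. We apply Lemma 3 with

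$$\rho(x)=\begin{cases}|\mathcal A^*(x)|&\text{if the minimizer is unique and }\mathcal A^*(x)\text{ is one-sided},\\ q+1&\text{if the minimizer is not unique},\\ q+2+|\mathcal A^*(x)|&\text{if }\mathcal A^*(x)\text{ is two-sided}.\end{cases}$$

For a critical region $R$, let $z_R$ be the affine map that agrees with $z^*$ in the interior of $R$. By (P2), $z_R(x)$ is a minimizer at every $x\in R$. Let $\mathcal F$ be an inner facet of $R$. The active set $\mathcal A$ of $z_R(x)$ is constant for $x\in\operatorname{ri}\mathcal F$. If $\mathcal A$ is one-sided, then one of $d$ and $-d$ is a feasible direction throughout $\operatorname{ri}\mathcal F$, so $\tau$ does not change sign there. Exactly one of three cases therefore holds on all of $\operatorname{ri}\mathcal F$:

1. $\mathcal A$ is one-sided, $\tau\ne0$, and $\rho=|\mathcal A|$.
2. $\mathcal A$ is one-sided, $\tau=0$, and $\rho=q+1$.
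3. $\mathcal A$ is two-sided, and $\rho=q+2+|\mathcal A|$.

This proves (i). For (ii), suppose that $\mathcal F$ is not simple. Let $x\in\operatorname{ri}\mathcal F$, and let $y$ lie in a sufficiently small outer half-ball at $x$. Then $y$ belongs to a region $R'$ containing $x$, and the active set of $z_{R'}(y)$ is contained in that of $z_{R'}(x)$.

In case 2 the minimizer at $x$ is not unique, so both of these active sets are one-sided. Also $\tau(y)\ne0$, because $\operatorname{aff}\mathcal F$ is the zero set of $\tau$. Thus $\rho(y)\le q<\rho(x)$.

In cases 1 and 3 we have $z_{R'}(x)=z^*(x)$ and $\operatorname{ri}\mathcal F\subseteq C_{\mathcal A}$. If the minimizer at $y$ is unique, then $\mathcal A^*(y)\subseteq\mathcal A$. The inclusion is proper by Lemma 4, so $\rho(y)<\rho(x)$. If it is not unique, then $\tau(y)=0$. For $y$ near $x$ this can happen only in case 3, and then $\rho(y)=q+1<\rho(x)$. □

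The next example shows that convexity alone is not sufficient.

**Example 2.** For $|\xi_1|,|\xi_2|\le5$ and $\kappa=1$, consider the linear program

$$\min_{y,v}\ \xi_2y+\kappa v\quad\text{s.t.}\quad-1\le y\le1,\quad v\ge y-\xi_1,\quad v\ge\xi_1-y. \tag{4}$$

At the optimum, $v=|y-\xi_1|$. We have $y=-1$ for $\xi_2>\kappa$ and $y=1$ for $\xi_2<-\kappa$. For $|\xi_2|<\kappa$, $y$ is the point of $[-1,1]$ nearest to $\xi_1$. The critical regions form a pinwheel:

$$\begin{aligned}
R_0&:\ |\xi_1|\le1,\ |\xi_2|\le\kappa,\\
R_1&:\ \xi_1\ge-1,\ \xi_2\ge\kappa,&\qquad R_2&:\ \xi_1\ge1,\ \xi_2\le\kappa,\\
R_3&:\ \xi_1\le1,\ \xi_2\le-\kappa,&\qquad R_4&:\ \xi_1\le-1,\ \xi_2\ge-\kappa.
\end{aligned}\tag{5}$$

Each of $R_1,\dots,R_4$ has two inner facets. The points

$$(2,\kappa)\in R_1\cap R_2,\quad(1,-2)\in R_2\cap R_3,\quad(-2,-\kappa)\in R_3\cap R_4,\quad(-1,2)\in R_4\cap R_1 \tag{6}$$

supply a relative interior point for all eight facets, so $\{R_1,\dots,R_4\}$ is closed. Even a solver that steps over the midpoint of every facet never finds $R_0$ from an outer region, however short its steps are. □

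This example can be embedded under every pair $(H,F)$ not covered by Theorems 2 and 3(b).

**Theorem 4** *Let $n\ge2$, $H\succeq0$ and $F$ be given. The critical regions have the one-step property for all $c$, $G$, $W$, $S$ with $X$ full-dimensional if and only if*

$$\operatorname{range}F\subseteq\operatorname{range}H\qquad\text{or}\qquad\dim\ker H\le1.$$

**Proof:** Sufficiency is given by Theorems 2 and 3(b). If both conditions fail, there are linearly independent $d,e\in\ker H$ with $F^Td\ne0$. Choose linear coordinates $\xi_1,\dots,\xi_n$ on the parameter space with $\xi_2=d^TFx$, and impose $|\xi_i|\le5$ for all $i$. Choose $K>0$ so large that

$$\kappa(x)=1+e^TFx/K$$

lies in $(1/2,3/2)$ on this box. Choose $c$ with $c^Td=0$ and $c^Te=K$.

Using pairs of inequalities, restrict $z$ to the form $yd+(v/K)e$, and impose the constraints of (4) on $y$ and $v$. The cost (1) becomes $\xi_2y+\kappa(x)v$, so the critical regions are given by (5) with $\kappa=\kappa(x)$. Points as in (6), with $\xi_3=\dots=\xi_n=0$, exist by the intermediate value theorem. Hence $\{R_1,\dots,R_4\}$ is closed and omits $R_0$. □

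For $n=1$ every inner facet is simple, so the one-step property always holds.

## 6 Degeneracy in Strictly Convex mp-QP

From now on $H\succ0$. After a shift of $z$ that leaves the active sets unchanged, we may take $F=0$ and $c=0$, as in (Tøndel *et al.*, 2003).

Call $J\subseteq\{1,\dots,q\}$ *independent* if $G^J$ has full row rank. For such $J$, let $z_J(x)$ and $\lambda_J(x)$ be the unique solution of

$$Hz+G^T\lambda=0,\qquad G^Jz=W^J+S^Jx,\qquad\lambda^i=0\quad(i\notin J).$$

Let $\beta_J(x)\in\mathbb R^q$ collect the multipliers $\lambda_J^i(x)$ for $i\in J$ and the slacks $W^i+S^ix-G^iz_J(x)$ for $i\notin J$. Define

$$P_J=\{x\mid\beta_J(x)\ge0\}. \tag{7}$$

Then $x\in P_J$ if and only if $x\in X$, $J\subseteq\mathcal A^*(x)$, and some optimal multiplier at $x$ is supported in $J$. That multiplier is $\lambda_J(x)$. The polyhedra $P_J$ cover $X$.

If the linear independence constraint qualification (LICQ) fails throughout a critical region, the region need not have the form (7). We subdivide it by a lexicographic rule, a device used in parametric programming by Jones and Morari (2006) and Jones *et al.* (2007).

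For $x\in X$, let $J(x)$ be the support of the lexicographically smallest optimal multiplier. This multiplier is a vertex of the multiplier polyhedron. So $J(x)$ is independent, and the multiplier is the smallest of the vectors $\lambda_J(x)$ with $x\in P_J$.

Let $\mathcal H$ be the finite family of those components of the maps $\beta_J$ and $\lambda_J-\lambda_{J'}$ that are not identically zero. Their signs at $x$ determine whether $x\in X$, and if so they determine $J(x)$. Call $x$ *regular* if no member of $\mathcal H$ vanishes at $x$.

**Definition 4** *A **basic region** is a polyhedron $P_J$ with $J=J(x)$ for some regular $x\in X$.*

**Theorem 5** *Let $H\succ0$. The basic regions form a tiling of $X$ with the one-step property. If LICQ holds in the interior of every critical region, they are the critical regions.*

**Proof:** Regular points are dense, so the basic regions cover $X$. Let $J=J(x_1)$ with $x_1$ regular. Since $J(\cdot)$ is constant near $x_1$, this point is interior to $P_J$. The slacks are affine and non-negative on $P_J$, so $\mathcal A^*$ has a constant value $\mathcal A$ in its interior. Hence $P_J$ lies in the critical region of $\mathcal A$.

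Let $x\in P_J$, and let $\mu$ be an optimal multiplier at $x$ supported in $\mathcal A$. For small $\theta>0$, the vector

$$\lambda_J(x_1)+\theta\,(\mu-\lambda_J(x))$$

is non-negative, is supported in $\mathcal A$, and satisfies the stationarity condition at $x_1$. Since $\lambda_J(x_1)$ is lexicographically smallest, $\lambda_J(x)$ is lexicographically no larger than $\mu$.

It follows that if $P_{J'}$ is another basic region in the same critical region, then $\lambda_J=\lambda_{J'}$ on $P_J\cap P_{J'}$. Therefore

$$P_J\cap P_{J'}=\{x\in P_J\mid\lambda_J^i(x)=0\text{ for all }i\in J\setminus J'\},$$

where the inclusion from right to left follows from $J'\subseteq\mathcal A$ and the description after (7). The intersection is thus a face of $P_J$, and by symmetry of $P_{J'}$. If $J\ne J'$, we may assume that there is an index $i\in J\setminus J'$. The face is then proper, because $\lambda_J^i(x_1)>0$.

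Each critical region is therefore tiled by basic regions that meet in common faces, and such a tiling has the one-step property. Theorem 2 and Lemma 5 give the first claim. Under LICQ, the multiplier is unique, affine and non-negative in the interior of a critical region. Its support is then constant there, which gives the second claim. □

## 7 Off-Line mp-QP Algorithms

We first consider Algorithm 1 of (Tøndel *et al.*, 2003). At a facet of $P_J$ on which a single component of $\beta_J$ vanishes, it uses the following rules, taken from Theorems 2 and 4 of that paper.

- **R1.** If the multiplier of $i\in J$ vanishes, continue with $J\setminus\{i\}$.
- **R2.** If the slack of $j\notin J$ vanishes and $J\cup\{j\}$ is independent, continue with $J\cup\{j\}$.
- **R3.** Otherwise, choose a point $x_0$ on the facet and maximize $\lambda^j$ over the optimal multipliers at $x_0$ supported in $J\cup\{j\}$. Continue with the support of the maximizer. If this LP is unbounded, do not cross the facet.

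In Example 1, rule R3 at $x_0=(0,x_2)$ returns $\{1,3\}$, $\{3\}$ or $\{2,3\}$ according as $x_2$ is positive, zero or negative. The outcome thus depends on $x_0$, and small changes of the constraint bounds do not remove this dependence. The next theorem shows that it does not affect the final result.

**Theorem 6** *For all $H\succ0$, $G$ and $S$, there is a finite union of hyperplanes in $\mathbb R^q$ with the following property. If $W$ lies outside it, then rules R1–R3 cover every facet and generate all critical regions from any initial critical region. The point $x_0$ in R3 may be any relative interior point of the facet.*

**Proof:** We have $\beta_J(x)=T_J(W+Sx)$, where $T_J$ is block triangular with diagonal blocks $-(G^JH^{-1}(G^J)^T)^{-1}$ and the identity. In particular, $T_J$ is invertible. For each independent $J$ and each set $I$ of linearly dependent rows of $T_JS$, fix $\nu\ne0$ with $\nu^T(T_JS)^I=0$, and exclude the hyperplane $\nu^T(T_JW)^I=0$. For the remaining $W$, the components of $\beta_J$ that vanish at any one point have linearly independent gradients.

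Every non-empty $P_J$ then contains a point with $\beta_J>0$. Since $\{x\mid\beta_J(x)>0\}\subseteq C_J\subseteq P_J$, the polyhedron $P_J$ is the critical region with active set $J$. These polyhedra cover $X$, so they are all the critical regions.

Let $x_0$ be a relative interior point of a facet of $P_J$. The components of $\beta_J$ that vanish at $x_0$ vanish on the whole facet and have parallel gradients. So there is exactly one, and one of R1–R3 applies. Rules R1 and R2 return an independent set $J'\ne J$ with $x_0\in P_{J'}$.

In the case of R3, write $G^j=\alpha^TG^J$. The feasible points of the LP are

$$\lambda^j=\theta\ge0,\qquad\lambda^i=\lambda_J^i(x_0)-\theta\alpha_i\ge0\quad(i\in J),$$

where all $\lambda_J^i(x_0)$ are positive. If $\alpha$ has a positive entry, the optimal $\theta$ is positive and finite. The support $J'$ of the maximizer then contains $j$ and omits an index $i$ with $\alpha_i\ne0$. Hence $J'$ is independent, $J'\ne J$, and $x_0\in P_{J'}$.

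If $\alpha\le0$, the LP is unbounded. In that case (2) shows that

$$\beta_J^j(x)=W^j+S^jx-\alpha^T(W^J+S^Jx)$$

is non-negative on $X$, so the facet is not inner.

The generated list is therefore closed, and it is complete by Theorem 2. □

For generic bounds, then, no QP has to be solved after the initial region is known. The work consists of the redundancy check in each region and at most one ratio test per facet, in agreement with the cost estimate in (Tøndel *et al.*, 2003).

**Example 1 (cont'd).** The restriction on $W$ cannot be dropped. Set $x_2=x_1$, so that one parameter remains and the critical regions have active sets $\{1,2\}$ and $\{1,3\}$. Starting from $\{1,2\}$, rule R3 returns $\{3\}$, whose polyhedron is the single point $0$. This candidate is discarded as lower-dimensional, and the second region is missed. The cause is a tie in the ratio test, which prevents the facet from being crossed at all. □

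For arbitrary data it is enough to make sure that every step lands in some region. Let $e_1,\dots,e_n$ be the unit vectors, and put

$$x(\varepsilon)=x_0+\varepsilon a+\varepsilon^2e_1+\dots+\varepsilon^{n+1}e_n. \tag{8}$$

**Algorithm 1**

1. Find an interior point $x_0$ of $X$ and set $a=0$. Let $J(x(\varepsilon))$ be the first candidate.
2. While there is an unexplored candidate $J$:
   - Output $P_J$ and $z_J$, and mark $J$ as explored.
   - For each facet of $P_J$, compute a relative interior point $x_0$ and an outward normal $a$. If the QP at $x(\varepsilon)$ is feasible and $J(x(\varepsilon))$ is new, add it to the candidates.

**Theorem 7** *There is a polynomial $p$ such that, for every problem with $H\succ0$, full-dimensional $X$ and rational data of encoding length $\ell$, Algorithm 1 with $\varepsilon=2^{-p(\ell)}$ outputs exactly the basic regions. After initialization, its cost is at most*

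$$\begin{pmatrix}\text{number of}\\ \text{basic regions}\end{pmatrix}\times\begin{pmatrix}q\text{ LPs for the redundancy check, plus}\\ \text{one QP and one lexicographic LP per facet}\end{pmatrix}.$$

**Proof:** Delete the constant inequalities from (7), and keep one representative of each class of inequalities that are positive multiples of each other. A remaining inequality defines a facet if and only if it can hold with equality while all the others are strict. One LP decides this and supplies $x_0$.

The vectors $x_0$ and $a$ and the members of $\mathcal H$ have encoding length polynomial in $\ell$, since each is computed directly from the problem data. Along (8), every member of $\mathcal H$ is a non-zero polynomial in $\varepsilon$. By Cauchy's root bound, none of these polynomials has a root in $(0,2^{-p(\ell)}]$ for a suitable $p$. On this interval $x(\varepsilon)$ is regular and has a constant sign pattern. In particular, the initial point lies in $X$, and every candidate defines a basic region.

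If the facet is inner, then $x(\varepsilon)\in X\setminus P_J$ for small $\varepsilon$, and hence on the whole interval. The basic region $P_{J(x(\varepsilon))}$ is the same throughout the interval. It therefore contains $x_0$ and differs from $P_J$. The output is a closed list, so it is complete by Theorem 5. □

The last example compares facet stepping with methods that determine all neighbors along each facet.

**Example 3.** Take $k$ copies of Example 1 with parameters $(t,y_i)$ and $k$ further copies with parameters $(-t,y_i')$, each copy having its own decision variables. This strictly convex problem has $O(k)$ constraints and $2\cdot3^k$ critical regions, with LICQ in their interiors.

On each side of the hyperplane $t=0$, exactly $2^k$ regions have a facet in that hyperplane. On one side these facets are distinguished by the signs of the $y_i$, and on the other by the signs of the $y_i'$. Every facet from one side overlaps every facet from the other in full dimension. A method that lists all neighbors must therefore report at least $4^k$ pairs, whereas Algorithm 1 takes $O(k3^k)$ steps. □

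## 8 Conclusions

Stepping into one neighbor across each facet explores the whole parameter space of every strictly convex mp-QP, although the facet-to-facet property may fail. With the least-norm solution, the same is true for jointly convex costs, for constraints that do not couple $z$ and $x$, and for Hessians of nullity one. Theorem 4 identifies exactly the pairs $(H,F)$ for which regions can be lost. The guarantees require every inner facet to be crossed exactly. They do not cover a fixed step length chosen independently of the data, or floating-point errors in the redundancy check.

## References

Ahmadi-Moshkenani, P., T. A. Johansen and S. Olaru (2018). Combinatorial approach toward multiparametric quadratic programming based on characterizing adjacent critical regions. *IEEE Trans. Automatic Control* **63**(10), 3221–3231.

Arnström, D. and D. Axehill (2024). A high-performant multi-parametric quadratic programming solver. arXiv:2404.05511.

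Baotić, M. (2002). An efficient algorithm for multiparametric quadratic programming. *Tech. report, ETH Zürich*.

Bemporad, A., M. Morari, V. Dua and E. N. Pistikopoulos (2002). The explicit linear quadratic regulator for constrained systems. *Automatica* **38**(1), 3–20.

Columbano, S., K. Fukuda and C. N. Jones (2008). An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices. arXiv:0807.2318.

Eaves, B. C. (1971). On quadratic programming. *Management Science* **17**(11), 698–711.

Gupta, A., S. Bhartiya and P. S. V. Nataraj (2011). A novel approach to multiparametric quadratic programming. *Automatica* **47**(9), 2112–2117.

Jones, C. N., E. C. Kerrigan and J. M. Maciejowski (2007). Lexicographic perturbation for multiparametric linear programming with applications to control. *Automatica* **43**(10), 1808–1816.

Jones, C. N. and M. Morari (2006). Multiparametric linear complementarity problems. In: *Proc. 45th IEEE Conf. on Decision and Control*. pp. 5687–5692.

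Oberdieck, R., N. A. Diangelakis and E. N. Pistikopoulos (2017). Explicit model predictive control: A connected-graph approach. *Automatica* **76**, 103–112.

Patrinos, P. and H. Sarimveis (2010). A new algorithm for solving convex parametric quadratic programs based on graphical derivatives of solution mappings. *Automatica* **46**(9), 1405–1418.

Robinson, S. M. (1981). Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study* **14**, 206–214.

Spjøtvold, J., E. C. Kerrigan, C. N. Jones, T. A. Johansen and P. Tøndel (2004). Conjectures on an algorithm for convex parametric quadratic programs. *Tech. report CUED/F-INFENG/TR.496, University of Cambridge*.

Spjøtvold, J., E. C. Kerrigan, C. N. Jones, P. Tøndel and T. A. Johansen (2006). On the facet-to-facet property of solutions to convex parametric quadratic programs. *Automatica* **42**(12), 2209–2214.

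Spjøtvold, J., P. Tøndel and T. A. Johansen (2007). Continuous selection and unique polyhedral representation of solutions to convex parametric quadratic programs. *J. Optimization Theory and Applications* **134**(2), 177–189.

Tøndel, P., T. A. Johansen and A. Bemporad (2003). An algorithm for multi-parametric quadratic programming and explicit MPC solutions. *Automatica* **39**(3), 489–497.
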